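# Two-Sample Testing for Inhomogeneous Random Graphs in $L_r$ Norms with Mislabelled Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of graphs needed to compare two inhomogeneous Erdős–Rényi populations in an $L_r$ norm is known for every $r\ge1$, provided that the two populations label their vertices in the same way. We determine how far this assumption can be relaxed. Suppose that the labels differ by an unknown permutation of at most $k$ of the $n$ vertices. For $r\ge2$, the aligned rate survives if and only if $k=O(\sqrt{n/\log n})$. For $1\le r<2$, it survives if and only if $k=O(\sqrt n)$. We find the minimax sample complexity, including its logarithmic factors, whenever $k\le n^{1-\gamma}$ or $k\ge\gamma n$ for a fixed $\gamma>0$. For $r\ge2$ and separation $\epsilon$, it is of order $(n^2+nk^2\log n)^{1/r}/\epsilon^2$. For the $L_2$ norm and an arbitrary permutation, we prove a sharp threshold at $n^{3/2}\sqrt{\log n}/\epsilon^2$ graphs per group, with constant one.

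## 1 Introduction

Two groups of networks are often labelled separately, as when two laboratories register brain scans to their own copies of an atlas. The labels are then consistent within each group, but a few may disagree between the groups. Exchanging just two labels can move a matrix of edge probabilities by order $n^{1/r}$ in the entrywise $L_r$ norm. A test that ignores this possibility will report differences between identical populations.

For aligned vertices, Chatterjee et al. (2023) found the sample complexity of the inhomogeneous Erdős–Rényi (IER) model for integer $r$ and for $1\le r<2$. Dan (2026a) settled the remaining norms. At separation $\epsilon$, the answer is of order $n^{\max\{4/r-1,\,2/r\}}/\epsilon^2$. Dan observes that the proof treats a graph as a plain vector of edges, and lists unmatched vertices among its limitations. This raises a question: how many labels can be wrong before no test attains this rate?

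We answer this question for every $r\ge1$ and find the rate beyond that point (Table 1). The main work is a pair of lower bounds in which a few marked vertices either move or change their pattern of connections. We match both with explicit tests. The number of tolerable errors is the same for all $r\ge2$, and it jumps by a factor $\sqrt{\log n}$ as soon as $r<2$.

**Table 1.** Order of the sample complexity, multiplied by $\epsilon^2$. Here $\kappa=k/\sqrt n$, and $\gamma\in(0,1)$ is fixed. Only the first row was known.

| Mislabelled vertices | $1\le r<2$ | $r\ge2$ |
|---|---|---|
| $k=0$ | $n^{4/r-1}$ | $n^{2/r}$ |
| $k\le n^{1-\gamma}$ | $n^{4/r-1}\{1+\kappa/\log^{3/2}(3+\kappa)\}$ | $(n^2+nk^2\log n)^{1/r}$ |
| $k\ge\gamma n$ | $n^{4/r-1/2}\sqrt{\log n}$ | $(n^3\log n)^{1/r}$ |

Section 2 states the results, Section 3 describes the tests and constructions, and Section 4 credits the tools we borrow. Appendix A contains the proofs.

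## 2 Setting and main results

Let $P$ and $Q$ be symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. A graph from $\mathrm{IER}(P)$ contains each unordered edge $e$ independently with probability $p_e$. We observe $m$ graphs from $\mathrm{IER}(P)$ and $m$ from $\mathrm{IER}(Q)$, all independent.

Let $\Pi_k$ be the set of vertex permutations that move at most $k$ vertices, so that $|\Pi_k|\le n^k$. Write $\pi e$ for the image of an edge, and put
$$
\Delta_r(P,Q)=\min_{\pi\in\Pi_k}\Big(2\sum_e|p_e-q_{\pi e}|^r\Big)^{1/r}.
$$
We test
$$
H_0:\ \Delta_r(P,Q)=0\qquad\text{against}\qquad H_1:\ \Delta_r(P,Q)\ge\epsilon .
$$
The risk of a test is its worst type I error plus its worst type II error. Let $R^*$ be the infimum of the risk over all tests, and let $m^*_\beta$ be the least $m\ge1$ with $R^*\le\beta$. The case $k=0$ is the problem of Dan (2026a).

With $\kappa=k/\sqrt n$, define
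$$
B=n\big(1+\kappa\sqrt{\log n}\big),\qquad D=n\Big(1+\frac{\kappa}{\log^{3/2}(3+\kappa)}\Big).
$$

**Theorem 1.** *Fix a finite $r\ge1$ and $\gamma\in(0,1)$. Let $k$, $m$ and $\epsilon$ depend on $n$, with either $0\le k\le n^{1-\gamma}$ or $\gamma n\le k\le n$. Put*
$$
A=\frac1{\epsilon^2}\times\begin{cases}B^{2/r},&r\ge2,\\ n^{4/r-2}D,&r<2,\ k\le n^{1-\gamma},\\ n^{4/r-2}B,&r<2,\ k>n^{1-\gamma},\end{cases}
$$
*and assume $A\to\infty$ as $n\to\infty$. Then*
$$
m/A\to\infty\ \Longrightarrow\ R^*\to0,\qquad\quad m/A\to0\ \Longrightarrow\ R^*\to1 .
$$
*For each $\beta\in(0,1)$, there are positive constants $c,C$ depending only on $r,\gamma,\beta$ such that $cA\le m^*_\beta\le CA$ for large $n$.*

In the remaining window, where $k=n^{1-o(1)}$ and $k=o(n)$, the proof gives $cA/\log^{5/2}n\le m^*_\beta\le CA$. This is already polynomially larger than the aligned rate. The aligned rate is therefore attainable exactly when
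$$
k=O\big(\sqrt{n/\log n}\big)\quad(r\ge2),\qquad\qquad k=O(\sqrt n)\quad(1\le r<2).
$$

For the $L_2$ norm and an arbitrary permutation, we also find the constant.

**Theorem 2.** *Let $r=2$, $k=n$ and $m\ge2$, and fix $\eta\in(0,1)$. As $n\to\infty$,*
$$
m\epsilon^2\ge(1+\eta)\,n^{3/2}\sqrt{\log n}\ \Longrightarrow\ R^*\to0,\qquad
m\epsilon^2\le(1-\eta)\,n^{3/2}\sqrt{\log n}\ \Longrightarrow\ R^*\to1 .
$$

## 3 The test and why it works

### 3.1 Searching over alignments

Let $s$ be the smallest even integer with $s\ge\max\{r,12\}$. Cut each sample into $2s$ blocks of $K=\lfloor m/(2s)\rfloor$ graphs, and let $\hat p_{t,e}$ and $\hat q_{t,e}$ be the edge frequencies in block $t$. For edges $e,f$, put
$$
Y_t(e,f)=\sqrt K(\hat p_{t,e}-\hat q_{t,f}),\qquad W=Y_1Y_2+Y_1Y_2\cdots Y_s,\qquad T_\pi=\sum_eW(e,\pi e).
$$
The block products are those of Chatterjee et al. (2023), and combining order two with an order above $r$ is the idea of Dan (2026a). Each $Y_t$ has mean $z(e,f)=\sqrt K(p_e-q_f)$ and variance at most $1/2$. Hence
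$$
\mu_\pi:=\mathbb ET_\pi=\sum_e\{z(e,\pi e)^2+z(e,\pi e)^s\}.
$$

**Lemma 1.** *For each $\beta\in(0,1)$ there is $C_1=C_1(s,\beta)$ such that, for large $n$ and all $k$, $P$, $Q$ and $K\ge1$, the following hold together with probability at least $1-\beta$:*

1. *$T_\pi\ge2^{-s}\mu_\pi-C_1B$ for every $\pi\in\Pi_k$;*
2. *if $H_0$ holds, then $\min_{\pi\in\Pi_k}T_\pi\le C_1B$.*

The two terms of $B$ have different sources. The term $n$ is the noise of a single alignment. The term $k\sqrt{n\log n}$ comes from searching $n^k$ alignments, each of which changes at most $kn$ edges.

### 3.2 Discounting suspicious vertices when $r<2$

For $r<2$, the hardest differences are spread over almost all vertices, whereas a wrong alignment affects only the edges at a few of them. We exploit this by discounting edges whose endpoints have a large total discrepancy.

Let $L=\lceil\log(3+\kappa)/100\rceil$. Let $U_{L-1}$ be the Chebyshev polynomial with $U_{L-1}(\cos t)=\sin(Lt)/\sin t$, and define
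$$
F(x)=L^{-2}\mathrm e^{-x}\,U_{L-1}(\mathrm e^{-x/2})^2=\sum_{\ell=1}^La_\ell\,\mathrm e^{-\ell x}.
$$

**Lemma 2.** *For $x\ge0$ we have $0\le F(x)\le1$ and $xF(x)\le L^{-2}$. Moreover $F\ge1/11$ on $[0,L^{-2}]$, and $\sum_\ell|a_\ell|\le9^L$.*

*Proof.* Write $\mathrm e^{-x}=\cos^2t$ with $t$ in the first quadrant. Then
$$
F(x)=\frac{\cos^2t\,\sin^2(Lt)}{L^2\sin^2t}\le\min\Big\{1,\frac1{L^2(\mathrm e^x-1)}\Big\}.
$$
If $x\le L^{-2}$, then $\sin t\le1/L$ and $Lt\le1.6$. Thus $\sin(Lt)\ge Lt/2$, and $F(x)\ge1/(4\mathrm e)$. Finally, the recurrence $U_{j+1}(y)=2yU_j(y)-U_{j-1}(y)$ shows that the absolute coefficients of $U_j$ sum to at most $3^j$. ∎

Here $s=12$. Let $\hat\pi$ minimize $T_\pi$ over $\Pi_k$. For each edge $e=\{i,j\}$, multiply the twelve unused differences $Y_t(e,\hat\pi e)$ in disjoint pairs. Name the six products $Z^h_{ij}$ and $Z^h_{ji}$, for $h=1,2,3$. Given the first twelve blocks, all these products are independent, with means $w_{ij}=z(e,\hat\pi e)^2$. Set
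$$
\hat F_i^h=\sum_{\ell=1}^La_\ell\prod_{j\ne i}\Big(1-\frac{\ell Z^h_{ij}}{\sqrt{nL}}\Big),\qquad V=\sum_{i\ne j}\hat F^1_i\hat F^2_jZ^3_{ij}.
$$
The statistic $V$ estimates
$$
V_0=\sum_{i\ne j}F(x_i)F(x_j)\,w_{ij},\qquad x_i=\frac1{\sqrt{nL}}\sum_{j\ne i}w_{ij}.
$$
By Lemma 2, the edges at any one vertex contribute at most $2\sqrt n\,L^{-3/2}$ to $V_0$, however badly that vertex is aligned.

> **The two-stage test.**
> 1. Compute $\hat\pi$, and reject if $T_{\hat\pi}>C_1B$.
> 2. If $r<2$ and $k\le n^{1-\gamma}$, also reject if $V>C_2D$, where $C_2$ is a large constant.

Neither threshold depends on $\epsilon$.

### 3.3 Why these rates cannot be improved

Start with all edge probabilities equal to $1/2$. In the first group, give about $k/6$ hidden vertices a faint random pattern of connections. Under the null, the second group carries the same patterns on other vertices. This is compared with a model in which the second group receives independent patterns.

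To tell these models apart, a test must detect a hidden matching between the marked vertices. Only a fraction of order $k/n$ of the vertices is marked, which reduces the relevant $\chi^2$ information by a factor $(k/n)^2$. Each pattern can therefore contain order $\sqrt{n\log(n/k)}$ shifts of size about $m^{-1/2}$ without revealing the matching. Independent patterns then differ on order $k\sqrt{n\log(n/k)}$ edges under every admissible alignment. This gives the bound for $r\ge2$.

For $r<2$ we take a second step. We make the strength of each pattern random, and then replace its law by one with the same first few moments. Under the new law, almost every candidate vertex carries a much weaker pattern. The difference now covers order $n^2$ edges, which is the hard case for these norms.

For $k\ge\gamma n$, we instead place a random pattern on all edges among $k$ vertices. The second group receives either a permuted copy or an independent one.

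## 4 Related work and limitations

Minimax theory for aligned IER populations is due to Ghoshdastidar et al. (2020), Chatterjee et al. (2023) and Dan (2026a). Saxena and Lyzinski (2022) study the power that particular tests lose when $k$ labels are shuffled in block models and random dot product graphs. Rioux et al. (2026) use the Gromov–Wasserstein distance to test whether two graph distributions agree up to one permutation, which corresponds to our null with $k=n$. Dan (2026b) finds the sample complexity for planted-partition alternatives when every graph has its own latent positions, which is a different observation model. We know of no earlier minimax rate for the problem of Section 2 with $k\ge2$.

Our lower bounds use correlation detection, with the correlated model playing the role of the null. Lemma 3(a) below is the broken-sample bound of Bai and Hsing (2005); see also Jiao, Wu and Xu (2025). Lemma 3(b) is a form of the threshold of Wu, Xu and Yu (2020), extended to general weights by Oren-Loberman, Paslev and Huleihel (2024). The lower half of Theorem 2 is an application of that threshold. We prove both parts for completeness and do not claim them as new.

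The factor $\log^{-3/2}$ also occurs in location estimation under one-sided Gaussian contamination (Carpentier et al., 2018). From that work we take the use of a Chebyshev polynomial of an exponential. We also follow its use of moment matching, which goes back to Lepski, Nemirovski and Spokoiny (1999). The new ingredients here are the marked-vertex constructions, which realize such contamination by exact relabellings, and the statistic that discounts both endpoints of an edge after a preliminary alignment.

**Limitations.** The test needs to know $k$, and it searches over $\Pi_k$, so we make no claim of computational efficiency. The norm is fixed. A polylogarithmic gap remains when $k=n^{1-o(1)}$ and $k=o(n)$.

## 5 Conclusion

The aligned $L_r$ rates tolerate order $\sqrt{n/\log n}$ wrong labels when $r\ge2$, and order $\sqrt n$ when $r<2$. No test tolerates more. With an arbitrary permutation between the groups, the number of graphs needed grows by a factor of order $(n\log n)^{1/\max\{r,2\}}$.

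## Appendix A. Proofs of Theorems 1 and 2

Throughout, $n$ is large. Constants $c,C>0$ may change from line to line and depend only on $r,\gamma,\beta$.

### A.1 Upper bounds

**Proof of Lemma 1.** Put $y=3\sqrt{\log n}$, $b=2(3y)^s$ and $u=(k+1)\log n$. Hoeffding's inequality gives $\mathbb P(|Y_t-z|>y)\le2n^{-9}$. Hence the event $\mathcal G$ that $|Y_t-z|\le y$ for all $t\le s$ and all pairs $(e,f)$ has probability $1-o(1)$. Also $\mathbb EW^2\le4(1+z^2)^s$.

Call a pair $(e,f)$ *small* if $|z|\le1$, *medium* if $1<|z|\le2y$, and *large* otherwise. On $\mathcal G$, all factors of a large pair have the sign of $z$ and size at least $|z|/2$. Therefore $W\ge2^{-s}\mathbb EW$ for large pairs.

For the other pairs, let $\bar W$ be $W$ clipped to $[-b,b]$. Then $\bar W=W$ on $\mathcal G$, and Cauchy–Schwarz gives
$$
|\mathbb E\bar W-\mathbb EW|\le(2sn^{-9}\,\mathbb EW^2)^{1/2}\le n^{-2}.
$$
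Put $N=\bar W-\mathbb E\bar W$. For fixed $\pi$, the variables $N(e,\pi e)$ are independent. By Bernstein's inequality, a sum of such variables with total variance at most $v$ satisfies
$$
\Big|\sum N\Big|\le\sqrt{2vu}+2bu \tag{1}
$$
except with probability $2\mathrm e^{-u}$. We use (1) three times for each $\pi\in\Pi_k$, at a total failure probability of at most $6/n$. Note that $b^2u=o(B)$, because $B\ge(k+1)\sqrt n$.

Let $\mu'_\pi$ be the part of $\mu_\pi$ coming from medium pairs. There are at most $\mu'_\pi$ such pairs, so we may take $v=b^2\mu'_\pi$. Their centered sum is then at least $-\mu'_\pi/2-(b^2+2b)u$.

Let $N_0$ equal $N$ on small pairs and zero elsewhere, so that $\operatorname{Var}N_0\le2^{s+2}$. Let $E_\pi$ be the set of at most $kn$ edges that meet a vertex moved by $\pi$. Then
$$
\sum_eN_0(e,\pi e)=\sum_eN_0(e,e)-\sum_{e\in E_\pi}N_0(e,e)+\sum_{e\in E_\pi}N_0(e,\pi e).
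$$
The first sum on the right does not depend on $\pi$. By Chebyshev's inequality, its absolute value is at most $Cn$ with probability at least $1-\beta/3$. By (1), the other two are at most $Ck\sqrt{n\log n}+2bu$ in absolute value. Adding the three classes of pairs proves the first claim.

Under $H_0$, some $T_\pi$ has mean zero and variance at most $2n^2$. Chebyshev's inequality gives the second claim with failure probability $\beta/3$. ∎

**The first stage.** Work on the event of Lemma 1. The first stage accepts under $H_0$. Under either hypothesis, acceptance implies
$$
\mu_{\hat\pi}\le2^{s+1}C_1B. \tag{2}
$$
Suppose that $H_1$ holds. For $2\le r\le s$, the inequality $z^2+z^s\ge|z|^r$ gives $\mu_{\hat\pi}\ge(K\epsilon^2)^{r/2}/2$. For $r<2$, Hölder's inequality gives $\mu_{\hat\pi}\ge K\epsilon^2n^{2-4/r}/2$.

Since $K\ge m/(4s)$ for $m\ge2s$, these bounds contradict (2) once $m\epsilon^2\ge CB^{2/r}$ or $m\epsilon^2\ge Cn^{4/r-2}B$, respectively. The risk is then at most $2\beta$. This argument holds for every $k$.

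**Moments of the second stage.** Now let $r<2$ and $k\le n^{1-\gamma}$. Condition on the first twelve blocks, and assume (2). Since $s=12$ and $B=o(n^2)$,
$$
\sum_{i\ne j}w_{ij}\le CB,\qquad \max_{i\ne j}w_{ij}\le n^{1/3}.
$$
Fix $i$ and $\ell$, and put $t_j=\ell w_{ij}/\sqrt{nL}$. Then $\sum_jt_j=\ell x_i$ and $t_j\le\omega:=\sqrt L\,n^{-1/6}\le1/2$. The inequalities $\mathrm e^{-t-t^2}\le1-t\le\mathrm e^{-t}$ on $[0,1/2]$ give
$$
0\le\mathrm e^{-\ell x_i}-\prod_j(1-t_j)\le\omega\,\ell x_i\,\mathrm e^{-\ell x_i}\le\omega .
$$
As $9^L\le9(3+\sqrt n)^{0.022}$, we obtain $|\mathbb E\hat F_i^h-F(x_i)|\le9^L\omega\le n^{-1/8}$. Using $B\le D\log^2n$, it follows that
$$
|\mathbb EV-V_0|\le Cn^{-1/8}B=o(D). \tag{3}
$$

Next, $\mathbb E(Z^h_{ij})^2\le(w_{ij}+1/2)^2\le2w_{ij}^2+1/2$, and so
$$
\mathbb E\Big(1-\frac{\ell Z^h_{ij}}{\sqrt{nL}}\Big)^2\le1-t_j+\frac{\ell^2}{2nL}.
$$
Multiplying over $j$ and applying Minkowski's inequality to the sum over $\ell$ gives
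$$
\mathbb E(\hat F^h_i)^2\le81^L\mathrm e^{L/2-x_i}\le\Gamma\mathrm e^{-x_i},\qquad \Gamma:=\mathrm e^{5L}\le\mathrm e^5(3+\kappa)^{1/20}.
$$
Write $v_i=\operatorname{Var}\hat F_i^1=\operatorname{Var}\hat F_i^2$, and note that $\operatorname{Var}Z^3_{ij}\le w_{ij}+1/4$. Conditioning on the independent variables $\hat F^h_i$ yields
$$
\operatorname{Var}V\le\Gamma^2\sum_{i\ne j}\big(w_{ij}+\tfrac14\big)+2\sum_iv_i\Big(\sum_{j\ne i}w_{ij}\mathbb E\hat F^1_j\Big)^2+\sum_{i\ne j}w_{ij}^2v_iv_j .
$$
The last two terms together are at most $3\Gamma^2nL\sum_ix_i^2\mathrm e^{-x_i}\le3\Gamma^2Ln^2$. Therefore
$$
\operatorname{Var}V\le C\Gamma^2Ln^2\le CD^2. \tag{4}
$$

**Errors of the second stage.** Under $H_0$, we have $w_{ij}=0$ unless $i$ or $j$ is moved by $\hat\pi$ or by the true permutation. There are at most $2k$ such vertices. Lemma 2 gives $V_0\le4k\sqrt n\,L^{-3/2}\le CD$. By (3) and (4), the second stage rejects with probability at most $\beta$ if $C_2$ is large.

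Under $H_1$, write $K\epsilon^2=\tau n^{4/r-2}D$, and suppose $\tau\ge1$. Call a vertex *heavy* if $x_i>L^{-2}$. The number of heavy vertices is at most
$$
L^2\sum_ix_i\le CL^{3/2}B/\sqrt n\le n^{1-c}.
$$
The matrix $(\sqrt{w_{ij}})$ has squared $L_r$ norm at least $K\epsilon^2$. By Hölder's inequality, its restriction to pairs with a heavy endpoint has squared $L_r$ norm at most
$$
(2n^{2-c})^{2/r-1}\,CB=o(n^{4/r-2}D).
$$
This is the step that needs $r<2$.

The remaining entries thus have squared $L_r$ norm at least $K\epsilon^2/2$. By Hölder's inequality again, the corresponding $w_{ij}$ sum to at least $\tau D/2$. Lemma 2 now gives $V_0\ge\tau D/242$. By (3) and (4), the second stage rejects with probability at least $1-\beta$ once $\tau$ is a large constant.

The whole test therefore has risk at most $4\beta$ when $m\ge CA$. Since $\beta$ is arbitrary, the upper bounds of Theorem 1 follow.

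**The upper bound of Theorem 2.** Let $\bar p_e=p_e+\xi_e$ and $\bar q_e=q_e+\zeta_e$ be the edge frequencies in the full samples. Put
$$
S_\pi=\sum_e(\bar p_e-\bar q_{\pi e})^2-\sum_e\frac{\bar p_e(1-\bar p_e)+\bar q_e(1-\bar q_e)}{m-1},
$$
and reject if $\min_\pi S_\pi>n^{5/4}/m$. With $h_e=p_e-q_{\pi e}$ and $H=\sum_eh_e^2$,
$$
S_\pi=H+2\sum_eh_e(\xi_e-\zeta_{\pi e})-2\sum_e\xi_e\zeta_{\pi e}+S_0 .
$$
The term $S_0$ does not depend on $\pi$. It is a sum of independent centered terms of variance $O(m^{-2})$, so it is $O_{\mathbb P}(n/m)$. Under $H_0$, the true permutation therefore has $S_\pi=O_{\mathbb P}(n/m)$, and the type I error tends to zero.

The variables $\xi_e,\zeta_e$ are sub-Gaussian with variance proxy $\sigma^2=1/(4m)$. Hence, for $0<t<1$,
$$
\mathbb E\exp(t\xi_e\zeta_f/\sigma^2)\le\mathbb E\exp\{t^2\zeta_f^2/(2\sigma^2)\}\le(1-t^2)^{-1/2}.
$$
Take $x=n^{3/2}\sqrt{\log n}$ and $t=2\sqrt{\log n/n}$. Then
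$$
\mathbb P\Big(\sum_e\xi_e\zeta_{\pi e}>\sigma^2x\Big)\le\exp\{n^2(t^2+t^4)/4-tx\}=n^{-n}\mathrm e^{4\log^2n}.
$$
Also, $\sum_eh_e(\xi_e-\zeta_{\pi e})\ge-2\sigma\sqrt{Hn\log n}$ except with probability $n^{-n}$. Since $n!\le n^n\mathrm e^{-n/2}$, with probability tending to one every $\pi$ satisfies
$$
S_\pi\ge H-4\sigma\sqrt{Hn\log n}-2\sigma^2x-|S_0|.
$$
Under the stated alternative, $H\ge\epsilon^2/2\ge2(1+\eta)\sigma^2x$, so the second term is $o(H)$. Thus $\min_\pi S_\pi\ge\eta\sigma^2x>n^{5/4}/m$ with probability tending to one.

### A.2 Lower bounds

To prove $R^*\to1$, it suffices to find two priors that lie in $H_0$ and $H_1$, respectively, with probability tending to one, and whose data laws are at total variation distance $o(1)$.

Code the $m$ observations of an edge as $x\in\{\pm1\}^m$. If its probability is $1/2+\theta$, their density with respect to the uniform law is $g_\theta(x)=\prod_t(1+2\theta x_t)$. In $L^2$ of the uniform law,
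$$
\langle g_\theta,g_{\theta'}\rangle=(1+4\theta\theta')^m. \tag{5}
$$
For a vector $\theta$, we write $g_\theta$ for the product density.

**Shuffled pairs.** Let $X,Y$ take finitely many values and be i.i.d. given a random parameter. Let $\psi(x,y)$ be the ratio of their joint law to the product of the marginals. Write $\mathbb E_0$ for expectation under independence, and put $\chi=\mathbb E_0(\psi-1)^2$.

We compare two laws for $(X_i,Y_i)_{i\in I}$. Under the first, all variables are independent. Under the second, a random permutation $\pi$ of $I$ is drawn, and the pairs $(X_i,Y_{\pi i})$ are independent copies of $(X,Y)$.

**Lemma 3.** *The two laws are at total variation distance $o(1)$ in each of the following cases.*

*(a) The permutation is uniform, and $\chi\to0$.*

*(b) The set $I$ consists of the edges on $k\to\infty$ vertices, and $\pi$ is induced by a uniform vertex permutation. For a fixed $\eta\in(0,1/2]$,*
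$$
\chi\le\chi_0:=4(1-\eta)\frac{\log k}k,\qquad \mathbb E_0|\psi-1|^3=o(\chi_0).
$$

*Proof.* The likelihood ratio is $\mathcal L=\mathbb E_\pi\mathcal L_\pi$, where $\mathcal L_\pi=\prod_i\psi(X_i,Y_{\pi i})$. The symmetric kernel $\psi$ has eigenvalues $1,\lambda_1,\lambda_2,\dots$, with $\sum_j\lambda_j^2=\chi$. The expectation $\mathbb E_0\mathcal L_\pi\mathcal L_{\pi'}$ factors over the orbits $O$ of $\sigma=\pi^{-1}\pi'$ on $I$. An orbit contributes the trace of the $2|O|$-th power of the kernel, namely
$$
1+\sum_j\lambda_j^{2|O|}\le1+\chi^{|O|}.
$$

(a) Expanding the product over orbits gives
$$
\mathbb E_0\mathcal L^2\le\sum_{S\subseteq I}\chi^{|S|}\,\mathbb P(\sigma S=S)=\sum_{j=0}^{|I|}\chi^j\to1.
$$

(b) Put $\varphi(j)=\chi_0\binom j2$ for $j<k/4$, and $\varphi(j)=\frac{1+\eta}2\chi_0\binom j2$ for $k/4\le j\le k$. Let $\mathcal E_\pi$ be the event that
$$
\prod_{e\subseteq S}\psi(X_e,Y_{\pi e})\le\mathrm e^{\varphi(|S|)}\quad\text{for all vertex sets $S$ with }|S|\ge k/4 .
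$$
For $x\ge-1$ and $0<t\le1$, we have $(1+x)^{1+t}\le1+(1+t)x+t(1+t)x^2/2+|x|^3$. Therefore
$$
\log\mathbb E_0\psi^{1+t}\le\{t(1+t)/2+o(1)\}\chi_0 .
$$
Apply Chernoff's bound with $t=\eta/2$ under the correlated law given $\pi$. A given $S$ violates the condition with probability at most $\exp\{-(\eta^2/8-o(1))\chi_0\binom{|S|}2\}=o(2^{-k})$. Thus $\tilde{\mathcal L}=\mathbb E_\pi[\mathcal L_\pi\mathbf 1_{\mathcal E_\pi}]$ satisfies $\mathbb E_0\tilde{\mathcal L}\to1$.

Suppose that $\sigma$ has $n_1$ fixed vertices and $n_2$ two-cycles. In $\mathbb E_0[\mathcal L_\pi\mathcal L_{\pi'}\mathbf 1_{\mathcal E_\pi}]$, the edges among the fixed vertices contribute at most $\mathrm e^{\varphi(n_1)}$. For $n_1<k/4$, this is the orbit bound. For $n_1\ge k/4$, bound one of the two identical products using $\mathcal E_\pi$, drop the indicator, and note that the other product has mean one.

The remaining edges form $n_2$ orbits of length one, at most $k(n_2+1)$ of length two, and at most $k^2$ longer orbits. Indeed, an edge in an orbit of length two either meets a two-cycle or is a diagonal of a four-cycle. These orbits contribute at most
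$$
\exp\{\chi n_2+\chi^2k(n_2+1)+k^2\chi^3\}=\exp\{o(1)(1+n_2)\}.
$$
Given values of $(n_1,n_2)$ have probability at most $1/(n_1!\,2^{n_2}n_2!)$. Hence
$$
\mathbb E_0\tilde{\mathcal L}^2-1\le\sum_{n_1+2n_2\le k}\frac{\exp\{\varphi(n_1)+o(1)(1+n_2)\}-1}{n_1!\,2^{n_2}\,n_2!}.
$$
Each term tends to zero. Moreover $\varphi(j)\le(1-\eta^2)j\log(4j)$ for $1\le j\le k$. For $j\ge k/4$ this follows from $j\le k\le4j$, and for $j<k/4$ it follows from $(\log k)/k\le\log(4j)/(4j)$. Dominated convergence gives $\mathbb E_0\tilde{\mathcal L}^2\le1+o(1)$. Since $\tilde{\mathcal L}\le\mathcal L$ and $\mathbb E_0\tilde{\mathcal L}\to1$, we conclude that $\mathbb E_0|\mathcal L-1|\to0$. ∎

**Marked vertices.** Suppose that $k\to\infty$ and $k=o(n)$. Choose disjoint vertex sets $I_1,I_2,I_3$ of size $d=\lfloor n/3\rfloor$. Given patterns $\theta_i,\theta'_i\in[-1/2,1/2]^{I_3}$, set
$$
p_{ij}=\tfrac12+\theta_{ij}\quad(i\in I_1,\ j\in I_3),\qquad q_{ij}=\tfrac12+\theta'_{ij}\quad(i\in I_2,\ j\in I_3).
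$$
All other edges have probability $1/2$. Put $\alpha=k/(2n)$. Let $\Lambda$ be the law of a pattern that is zero with probability $1-\alpha$, and otherwise is *marked* and drawn from a law $\Lambda'$.

In the *null prior*, the $\theta_i$ are i.i.d. from $\Lambda$, and $\theta'_{\sigma(i)}=\theta_i$ for a uniform bijection $\sigma:I_1\to I_2$. With probability tending to one, between $k/8$ and $k/2$ of the $\theta_i$ are marked. Exchanging $i$ and $\sigma(i)$ for every marked $i$ then moves at most $k$ vertices and carries $Q$ to $P$. So $H_0$ holds.

In the *independent prior*, all $2d$ patterns are i.i.d. from $\Lambda$. We claim that the two data laws are at distance $o(1)$ whenever
$$
\mathbb E\langle g_\theta,g_{\tilde\theta}\rangle^2\le n/k\qquad\text{for independent }\theta,\tilde\theta\sim\Lambda'. \tag{6}
$$
To see this, regard the observations of a whole pattern as one variable $X$. Its marginal density is at least $1-\alpha\ge1/2$. Hence $\chi$ is at most four times the squared Hilbert–Schmidt norm of the covariance operator of $g_\theta$ under $\Lambda$. In the positive semidefinite order, that operator is at most
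$$
\mathbb E_\Lambda(g_\theta-1)^{\otimes2}=\alpha\,\mathbb E_{\Lambda'}(g_\theta-1)^{\otimes2}.
$$
Since $\mathbb E\langle g_\theta,g_{\tilde\theta}\rangle=\|\mathbb Eg_\theta\|^2\ge1$, we obtain
$$
\chi\le4\alpha^2\,\mathbb E(\langle g_\theta,g_{\tilde\theta}\rangle-1)^2\le(k/n)^2\,\mathbb E\langle g_\theta,g_{\tilde\theta}\rangle^2\le k/n .
$$
Lemma 3(a) proves the claim.

**Sparse patterns for $r\ge2$.** Put $\delta=1/(2\sqrt m)$ and $\rho=\sqrt{\log(n/k)/(3n)}$. Under $\Lambda'$, let the coordinates independently equal $\delta$ with probability $\rho$, and zero otherwise. By (5), the left side of (6) is at most $(1+\mathrm e^2\rho^2)^d\le n/k$.

Under the independent prior, condition on $Q$ and on a set of at least $k/8$ marked vertices of $P$. Fix $\pi\in\Pi_k$. Each edge from these vertices to $I_3$ independently has $|p_e-q_{\pi e}|=\delta$ with probability at least $\rho$. By Chernoff's bound, at least $kd\rho/16$ edges do so, except with probability $\exp(-kd\rho/64)=o(n^{-k})$. A union bound over $\Pi_k$ shows that, with probability tending to one,
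$$
m\Delta_r^2\ge c\,\big(k\sqrt{n\log(n/k)}\big)^{2/r}. \tag{7}
$$

**Dense patterns for $r<2$.** Assume also that $\kappa\to\infty$. Put $J=\lceil\log(3+\kappa)\rceil$ and $x_0=\alpha/J^2$.

By Markov's polynomial inequality, the functional $p\mapsto p(x_0)-p(0)$ has norm at most $2J^2x_0=2\alpha$ on the polynomials of degree at most $J$ in $C[0,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\omega_+-\omega_-$ of total variation at most $2\alpha$. It vanishes on constants, so $\omega_+$ and $\omega_-$ have a common mass $v\le\alpha$. Writing $[x]$ for a unit mass at $x$, define
$$
\nu_0=\frac{[0]+\omega_+}{1+v},\qquad\nu_1=\frac{[x_0]+\omega_-}{1+v}.
$$
These probability measures have the same first $J$ moments. They put mass at least $1-\alpha$ at $0$ and at $x_0$, respectively. Their common mean is at most $\alpha$, so all their moments of positive order lie in $[0,\alpha]$.

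Define $\delta>0$ by
$$
u:=8dm^2\delta^4=\mathrm e^{-4}\min\{J,\log(n/k)\}.
$$
Then $\delta\to0$. For $h=0,1$, let $\Lambda_h$ be the law of $\delta\sqrt x$ times a uniform sign vector, where $x\sim\nu_h$. The law $\Lambda_0$ has the marked form above, with marked patterns of the same type. By (5), the left side of (6) is at most
$$
\cosh(8m\delta^2)^d\le\mathrm e^{4u}\le n/k .
$$
The null and independent priors for $\Lambda_0$ therefore give data laws at distance $o(1)$.

Now modify the independent prior by drawing the patterns of $P$ from $\Lambda_1$. Let $\bar g_x$ be the density of the observations of one pattern given $x$. By (5),
$$
\langle\bar g_x,\bar g_y\rangle=\Big\{\sum_j\binom m{2j}(16\delta^4xy)^j\Big\}^d=\sum_\ell b_\ell(xy)^\ell,\qquad0\le b_\ell\le\frac{u^\ell}{\ell!},
$$
where we used $\binom m{2j}\le(m^2/2)^j/j!$. The mixture density under $\nu_0$ is at least $1/2$. The $\chi^2$ divergence for one pattern is thus at most
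$$
2\sum_\ell b_\ell\Big(\int x^\ell\,\mathrm d(\nu_1-\nu_0)\Big)^2\le2\alpha^2\sum_{\ell>J}\Big(\frac{\mathrm eu}\ell\Big)^\ell\le2\alpha^2\mathrm e^{-3J}.
$$
There are $d$ independent patterns, and $2d\alpha^2\mathrm e^{-3J}\le\kappa^2(3+\kappa)^{-3}\to0$. The modification changes the data law by $o(1)$ in total variation.

Under the modified prior, with probability tending to one, at least $d^2/2$ edges of $P$ have $|p_e-1/2|=\delta\sqrt{x_0}$, while at most $kd/2$ edges of $Q$ differ from $1/2$. Every alignment then leaves at least $d^2/4$ differences of size $\delta\sqrt{x_0}$. Hence
$$
m\Delta_r^2\ge c\,n^{4/r}m\delta^2x_0\ge c\,n^{4/r-1}\kappa\,\frac{\sqrt u}{J^2}. \tag{8}
$$
If $k\le n^{1-\gamma}$, then $u\ge\gamma\mathrm e^{-4}J$, and the right side of (8) is of order $n^{4/r-2}D$.

**A linear number of wrong labels.** Let $k\ge\gamma n$. Give the edges among the first $k$ vertices probabilities $p_e=1/2+\theta_e$, with i.i.d. $\theta_e$, and give all other edges probability $1/2$. In the null prior, $Q$ is obtained from $P$ by permuting these $k$ vertices uniformly. In the alternative prior, $Q$ is an independent copy of $P$. We check the conditions of Lemma 3(b).

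For $r\le2$, fix $\eta\in(0,1/2]$. Take $\theta_e=\pm\delta$ with equal probabilities, where $4m\delta^2=\rho:=2(1-\eta)\sqrt{\log k/k}$. Then
$$
\psi(x,y)-1=v(x)v(y),\qquad v(x)=\tanh\{S\operatorname{artanh}(2\delta)\},\qquad S=\sum_tx_t .
$$
Under the marginal law, $\mathbb ES^2\le m(1+\rho)$ and $\mathbb E|S|^3=O(m^{3/2})$. Consequently $\chi\le(1+o(1))\rho^2\le\chi_0$ and $\mathbb E_0|\psi-1|^3=O(\rho^3)$.

For $r>2$, take $\theta_e=\delta:=1/(2\sqrt m)$ with probability $\rho:=\frac14\sqrt{\log k/k}$, and zero otherwise. Then
$$
\psi(x,y)-1=\rho(1-\rho)v(x)v(y),\qquad v=\frac{g_\delta-1}{1-\rho+\rho g_\delta}.
$$
Under the uniform law, $g_\delta$ has second moment at most $\mathrm e$ and third moment $(1+3/m)^m\le\mathrm e^3$. Under the marginal law, this gives $\mathbb Ev^2\le2(\mathrm e-1)$ and $\mathbb E|v|^3=O(1)$. Hence $\chi\le12\rho^2$ and $\mathbb E_0|\psi-1|^3=O(\rho^3)$, and the lemma applies with $\eta=1/2$.

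For the separation, condition on $Q$ in the alternative prior and fix $\pi\in\Pi_k$. Each of the $\binom k2$ random edges independently has $|p_e-q_{\pi e}|\ge\delta$, with probability at least $1/2$ in the first construction and at least $\rho$ in the second. The expected counts are of larger order than $k\log n$. By Chernoff's bound and a union bound, with probability tending to one, every $\pi$ leaves at least $(1-o(1))k^2/4$ or $(1-o(1))\rho k^2/2$ such edges, respectively. Therefore
$$
m\Delta_r^2\ge c\,n^{4/r-2}B\quad(r\le2),\qquad m\Delta_r^2\ge c\,B^{2/r}\quad(r>2). \tag{9}
$$

When $k=n$, every nonzero difference in the first construction equals $2\delta$. Thus
$$
m\Delta_2^2\ge(1-o(1))\,2n^2m\delta^2=(1-\eta-o(1))\,n^{3/2}\sqrt{\log n}.
$$
Using $\eta/2$ in place of $\eta$ completes the proof of Theorem 2.

**Assembling the bounds.** Suppose that $m/A\to0$. For $k\ge\gamma n$, (9) gives $R^*\to1$.

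For $k\le n^{1-\gamma}$, pass to a subsequence along which $\kappa\sqrt{\log n}$ (if $r\ge2$) or $\kappa$ (if $r<2$) either diverges or stays bounded. If it diverges, the right side of (7) or (8) is of order $A\epsilon^2$. Then $\Delta_r\ge\epsilon$ with probability tending to one, and $R^*\to1$.

If it stays bounded, $A$ has the aligned order. We then use the following result of Chatterjee et al. (2023), in the form proved in Dan (2026a, Appendix A). Let $Q_0$ have all edge probabilities $1/2$, and suppose $m\epsilon^2=o(n^{\max\{4/r-1,2/r\}})$. Then there is a prior on matrices $P$ with $\|P-Q_0\|_r=\epsilon$ for which the data law of $(P,Q_0)$ is at total variation distance $o(1)$ from that of $(Q_0,Q_0)$. Since $Q_0$ is invariant under permutations, $\Delta_r(P,Q_0)=\epsilon$, and again $R^*\to1$.

Finally, suppose that no constant $c(r,\gamma,\beta)$ gave $m^*_\beta\ge cA$ for large $n$. We could then select instances with $n\to\infty$, $m/A\to0$ and $R^*\le\beta$. This contradicts the bounds just proved, which hold along any subsequence. Theorem 1 follows.

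In the window $k=n^{1-o(1)}$ with $k=o(n)$, the right sides of (7) and (8) are at least $cA\epsilon^2/\log^{5/2}n$. Together with the first stage of the test, this gives the bounds stated after Theorem 1. ∎
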